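# On root-n estimation of the mean in autoregression with outliers and asymmetric innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known expansion of the residual empirical distribution function in an AR($p$) model with gross errors presupposes an $n^{1/2}$-consistent estimator of the mean. We ask whether such an estimator exists when the innovation law is unknown, possibly asymmetric, and has only two moments. For outliers of arbitrary law and intensity $\gamma n^{-1/2}$, it exists if and only if the vector $\beta$ of autoregression coefficients is nonzero.

More generally, for every contamination level $\kappa\le 1/3$ the minimax error of estimating the mean has order
$$n^{-1/2}+\kappa+\Big(\frac{\kappa}{1+|\beta|\sqrt n}\Big)^{1/2}.$$
An explicit estimator attains this rate without knowing $\beta$. We also find the optimal dependence on the confidence level. Thus the error $\sqrt\kappa$, which is unavoidable for independent data with finite variance, falls to $\kappa$ in every nontrivial autoregression.

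## 1. Statement of the problem and results

Let $\{v_t\}$ be the stationary solution of
$$v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\varepsilon_t,\qquad t\in\mathbb Z.\tag{1.1}$$
The unknown vector $\beta=(\beta_1,\dots,\beta_p)^T$ belongs to a compact set $\mathcal B$, on which all characteristic roots have modulus less than one. Put $\delta(\beta)=1-\sum_j\beta_j$, $\mu=\mathsf Ev_t=\nu/\delta(\beta)$ and $u_t=v_t-\mu$. The innovations are i.i.d., and their unknown distribution function $G$ satisfies the following condition with a fixed $L\ge2$.

**Condition (L).** $\mathsf E\varepsilon_1=0$, $\mathsf E\varepsilon_1^2\le L$, and $G$ has a differentiable density $g$ with $|g'|\le L$.

The data are
$$y_t=v_t+\zeta_t,\qquad \zeta_t=z_t\xi_t,\qquad t=1,\dots,n.\tag{1.2}$$
Here the $z_t$ are i.i.d. Bernoulli variables with parameter $\gamma_n$, and the $\xi_t$ are i.i.d. with an arbitrary law $\Pi$. The sequences $\{v_t\},\{z_t\},\{\xi_t\}$ are independent. This is the additive outlier scheme, see [13].

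Let $\gamma_n=\min(1,\gamma n^{-1/2})$, and suppose that we have estimators with
$$n^{1/2}(\hat\mu_n-\mu)=O_P(1),\quad n^{1/2}(\hat\beta_n-\beta)=O_P(1)\quad\text{uniformly in }\gamma\le\Gamma.\tag{1.3}$$
Let $\hat G_n$ be the empirical distribution function of the resulting residuals, and $G_n$ that of the innovations. Boldin [1] proved that, for fixed $x$ and with $\beta_0=-1$,
$$n^{1/2}[\hat G_n(x)-G_n(x)]=g(x)\delta(\beta)n^{1/2}(\hat\mu_n-\mu)+\gamma\sum_{j=0}^p[\mathsf EG(x+\beta_j\xi_1)-G(x)]+o_P(1).\tag{1.4}$$

The example of $\hat\mu_n$ given in [1] is an M-estimator of location. This suits symmetric $G$, and hence the normality hypothesis studied there. For asymmetric $G$, an M-estimator with a bounded score need not converge to $\mu$, while the sample mean is ruined by the outliers. Our question is whether any estimator satisfies (1.3).

We treat all contamination levels at once. Let $\mathcal P(\beta,\kappa)$ be the set of models (1.1)–(1.2) with the given $\beta$, arbitrary $\mu$ and $\Pi$, any $G$ satisfying Condition (L), and $\gamma_n\le\min(\kappa,1/3)$. With $|\cdot|$ the Euclidean norm, put
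$$r(n,\kappa,\beta)=n^{-1/2}+\kappa+\Big(\frac{\kappa}{1+|\beta|\sqrt n}\Big)^{1/2}.$$

Our estimator uses only the data, $p$, and a number $\kappa\in(0,1/3]$. Put $M=1/\kappa$ and $T_c(x)=\max(-c,\min(x,c))$. Take seven consecutive segments of $\lfloor n/7\rfloor$ time points, and call the odd-numbered ones $J_1,\dots,J_4$. Let $\mathsf A_i$ denote the average over those $t$ for which $t-p,\dots,t+p\in J_i$. In $\mathsf A_4$ the index is written $s$.

*Step 1.* Let $m$ be a median of $\{y_t,\ t\in J_1\}$. Put $x_t=y_t-m$ and $Z_t=(1,x_{t-1},\dots,x_{t-p})^T$.

*Step 2.* With $f(x)=\sqrt{1+x^2}$, minimize the convex function
$$Q(\theta)=\mathsf A_2\,|Z_t|^{-3}f(x_t-\theta^TZ_t),\qquad\theta\in\mathbb R^{p+1}.$$
Let $\hat\beta_n=b=(b_1,\dots,b_p)^T$ consist of the last $p$ coordinates of a minimizer. Choose $q$ with $|b_q|=\max_j|b_j|=:B$.

*Step 3.* If $B\sqrt n\le1$, put $W=\mathsf A_3T_{\sqrt M}(x_t)$. Otherwise define
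$$K=\max\{1,(\kappa B\sqrt n)^{-1/2}\},\qquad \lambda=1+\frac1{KB},\qquad d_t=\frac1{b_q}\Big(\sum_{j=1}^pb_jx_{t+q-j}-x_{t+q}\Big),$$
$$w(x)=\frac{T_M(x)-T_K(x)}x,\qquad D(x,z)=T_M(x)-w(x)T_{\lambda|x|}(z),\qquad\chi(x)=\frac1{1+|x|},$$
where $w(0)=0$, and put
$$W=\frac{\mathsf A_3\mathsf A_4\,\chi(x_s)D(x_t,d_t-d_s)}{\mathsf A_4\,\chi(x_s)}.$$
In both cases the estimator is $\hat\mu_n=m+T_M(W)$.

The construction rests on the fact that the rescaled future residual $d_t$ is a noisy measurement of $\zeta_t$. Subtracting $d_s$ makes the noise symmetric, whatever $G$ and $\Pi$ are. The weight $\chi$ suppresses reference points $s$ that are themselves large outliers. Only observations with $|x_t|>K$ are corrected. The remaining outliers cost $\kappa K$, the correction costs $1/(KB\sqrt n)$, and $K$ balances the two.

**Theorem 1.1.** *For any $\alpha>0$ and $\Gamma\ge1$ there are $C$ and $n_0$, depending only on $\alpha,\Gamma,L,\mathcal B$, such that for all $n\ge n_0$, $0<\kappa\le1/3$ and $\beta\in\mathcal B$*
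$$\sup_{\mathcal P(\beta,\Gamma\kappa)}\mathsf P\big(|\hat\mu_n-\mu|>C\,r(n,\kappa,\beta)\big)\le\alpha .$$

This rate cannot be improved even if $\beta$ is known. Let $R_n(\ell,\kappa,\beta)$ be the infimum of those $a$ for which some estimator $\tilde\mu$ satisfies $\mathsf P(|\tilde\mu-\mu|>a)\le e^{-\ell}$ throughout $\mathcal P(\beta,\kappa)$.

**Theorem 1.2.** *There are $c,C>0$, depending only on $L$ and $\mathcal B$, such that for $3\le\ell\le c\sqrt n$, $0<\kappa\le1/3$ and $\beta\in\mathcal B$*
$$c\,r(n/\ell,\kappa,\beta)\le R_n(\ell,\kappa,\beta)\le C\,r(n/\ell,\kappa,\beta).$$
*The upper bound is attained by an estimator that does not use $\beta$.*

In (1.3) the laws $G$ and $\Pi$ are fixed, so a minimax lower bound does not refute (1.3) at $\beta=0$. The next theorem does.

**Theorem 1.3.** *Let $\beta=0$, $\gamma_n=n^{-1/2}$ and $0<a_n=o(n^{-1/4})$. For any sequence of estimators $\tilde\mu_n$ there are $\mu$, $\Pi$, and $G$ satisfying Condition (L), none depending on $n$, such that*
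$$\limsup_{n\to\infty}\mathsf P(|\tilde\mu_n-\mu|>a_n)\ge1/2.$$
*The same holds for estimation of $G(0)$ in place of $\mu$.*

For $\kappa=n^{-1/2}$ the rate $r$ has order $\min\{n^{-1/4},(n|\beta|)^{-1/2}\}$. Theorems 1.1 and 1.3, with the bound (2.3) for $\hat\beta_n$, therefore answer our question.

**Corollary 1.1.** *For a given $\beta$, estimators satisfying (1.3) for all $\mu,G,\Pi$ exist if and only if $\beta\ne0$. The estimators above with $\kappa=n^{-1/2}$ work for every $\beta\neq0$, uniformly in $\mu,G,\Pi$. With them, (1.4) holds and $\hat G_n(x)-G(x)=O_P(n^{-1/2})$.*

Uniformity in $G$ also covers the local alternatives $(1-n^{-1/2})G_0+n^{-1/2}H$ of [1], since Condition (L) is preserved by mixtures.

**Remark 1.1.** For independent data with finite variance, Lugosi and Mendelson [12] showed that a trimmed mean attains the optimal error $\sqrt{\ell/n}+\sqrt\kappa$ under adversarial contamination. The case $\beta=0$ of Theorem 1.2 shows that the milder scheme (1.2) does not by itself improve this rate. For fixed $\beta\ne0$, however, the rate is $\sqrt{\ell/n}+\kappa$. So dependence helps here, whereas in robust bounds for mixing sequences, such as [11], it is an obstacle to be controlled.

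Kotekal and Gao [9] also gain from additivity of the outliers, but they use the known Gaussian shape of the clean law. The tests for the scheme (1.2) in [2], [3] either take the mean to be zero or remove its effect by symmetrization.

**Remark 1.2.** The idea that later residuals distinguish an additive outlier from a large innovation goes back to Fox [7]; see also [5]. The use of a second measurement with independent error is in the spirit of Kotlarski [10]. Step 2 is a GM-estimator of the kind studied in [6]. In Section 3 we use the usual median-of-blocks argument, and we match characteristic functions on an interval as in [4], [9]. Section 4 uses the standard randomization for individual lower bounds [8, Chapter 3].

**Remark 1.3.** The serial independence of the outliers cannot be dropped. Write $u_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$. Let $\kappa=n^{-1/2}$, $J=\lceil C\ln n\rceil$ with $C$ large, and $K=(J/\kappa)^{1/2}$. Take independent standard normal $\eta_t$ and Poisson $X_t$ with mean $\kappa/J$.

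Compare the clean autoregression driven by $\eta_t+KX_t$ with the one driven by $\eta_t$ and contaminated by the patches $\zeta_t=K\sum_{j<J}\psi_jX_{t-j}$. Here $\mathsf P(\zeta_t\ne0)\le\kappa$. Given $\{X_t\}$, both samples are Gaussian, with a common covariance matrix that is bounded below. The expected distance between their mean vectors is at most $n\sum_{j\ge J}|\psi_j|\to0$, so the total variation distance tends to zero. Yet the two values of $\mu$ differ by an amount of order $n^{-1/4}(\ln n)^{-1/2}$.

## 2. Proof of Theorem 1.1

In this section constants depend only on $\alpha,\Gamma,L,\mathcal B$, and $n$ is sufficiently large. By compactness of $\mathcal B$, there is $\rho<1$ such that
$$u_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad|\psi_j|\le C\rho^j.\tag{2.1}$$

By Lemma 2.1 below, we may assume that the four blocks come from four independent copies of the model. This changes probabilities by at most $\alpha/4$. We shall show that each of the following three assertions then holds with probability at least $1-\alpha/4$.

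First,
$$|m-\mu|\le C_0.\tag{2.2}$$
Second, for each fixed $m$ satisfying (2.2), and for $\kappa$ at most a small constant $\kappa_0$,
$$|b-\beta|\le C_1(n^{-1/2}+\kappa|\beta|).\tag{2.3}$$
Third, for each such $m$ and each fixed $b$,
$$|W-(\mu-m)|\le\begin{cases}C(n^{-1/2}+\sqrt\kappa),&B\sqrt n\le1,\\[1mm] C\Big(n^{-1/2}+\kappa K+\dfrac{n^{-1/2}+|b-\beta|}{KB}\Big),&B\sqrt n>1.\end{cases}\tag{2.4}$$

Let us deduce the theorem. Decrease $\kappa_0$ so that $C_0\kappa_0\le1$ and $C_1\kappa_0\le1/2$. If $\kappa>\kappa_0$, then (2.2) already gives $|\hat\mu_n-\mu|\le C_0+1/\kappa_0\le C\kappa$.

Let $\kappa\le\kappa_0$. Then $|\mu-m|\le M$, so $|\hat\mu_n-\mu|\le|W-(\mu-m)|$. By (2.3),
$$1+|\beta|\sqrt n\le C(1+B\sqrt n).$$
If $B\sqrt n\le1$, this gives $\sqrt\kappa\le Cr(n,\kappa,\beta)$, as required. If $B\sqrt n>1$, it gives $|\beta|\le CB$. The bound (2.4) is then at most
$$C\Big(n^{-1/2}+\kappa K+\frac1{KB\sqrt n}\Big)\le C'\Big(n^{-1/2}+\kappa+\Big(\frac{\kappa}{B\sqrt n}\Big)^{1/2}\Big)\le C''r(n,\kappa,\beta).$$

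It remains to prove (2.2)–(2.4). The proportion of $t\in J_1$ with $z_t=1$ is below $0.4$ with probability at least $1-C/n$. The proportion with $|u_t|>C_0$ is below $0.1$ with probability at least $1-C/C_0^2$. This proves (2.2). For the rest we need two standard facts; for the first, compare [14].

**Lemma 2.1.** *If $k$ blocks of observations are separated by gaps of length $N$, their joint law is within $Ck\rho^{2N/3}$ in total variation of the product of their laws.*

**Proof.** We have $\int|g(x+h)-g(x)|\,dx\le C|h|^{2/3}$. For $|h|\le1$, use $|g'|\le L$ on $|x|\le2|h|^{-1/3}$ and Chebyshev's inequality outside. For $|h|>1$ the bound is trivial.

Write $(u_{N+1},\dots,u_{N+p})=U^++U^-$, where $U^-$ collects the terms of (2.1) that contain $\varepsilon_s$ with $s\le0$. Given $\varepsilon_1,\dots,\varepsilon_N$, the vector $U^+$ is a shifted image of $(\varepsilon_{N+1},\dots,\varepsilon_{N+p})$ under a unit triangular matrix with bounded inverse. Hence the conditional law of $U^++U^-$ given $\{\varepsilon_s,\ s\le0\}$ is within $C|U^-|^{2/3}$ of the law of $U^+$. Also $\mathsf E|U^-|^{2/3}\le C\rho^{2N/3}$.

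The variables $y_t$, $t>N$, are functions of $U^++U^-$ and of independent innovations and outliers. This proves the claim for two blocks, and induction gives the general case. ∎

**Lemma 2.2.** *Let $F_t=F\big((u_{t-p},\dots,u_t),\,(\varepsilon_s,\zeta_s)_{|s-t|\le p}\big)$, where $F$ is $\Lambda$-Lipschitz in its first argument. Then*
$$\operatorname{Var}\Big(N^{-1}\sum_{t=1}^NF_t\Big)\le C(\mathsf EF_0^2+\Lambda^2)/N.$$

**Proof.** Replace one pair $(\varepsilon_s,\zeta_s)$ by an independent copy. The resulting change of $F_t$ has $L^2$ norm zero for $t<s-p$, at most $2\|F_0\|_2$ for $|t-s|\le p$, and at most $C\Lambda\rho^{t-s}$ for $t>s+p$. Thus $\sum_tF_t$ changes by at most $C(\|F_0\|_2+\Lambda)$. For $s<-p$ this bound gains a factor $\rho^{|s|}$, and for $s>N+p$ there is no change. The Efron–Stein inequality completes the proof. ∎

From now on $m$ is fixed and satisfies (2.2). Put $V_t=v_t-m$, so that
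$$x_t=V_t+\zeta_t,\qquad\mathsf EV_t=\mu-m,\qquad\mathsf EV_t^2\le C.$$

**Lemma 2.3.** *The bound (2.3) holds with probability at least $1-\alpha/4$.*

**Proof.** The first three derivatives of $f$ are bounded by $1$. Put $\eta_t=\delta(\beta)(\mu-m)+\varepsilon_t+\zeta_t$, and define $c_*$ by $\mathsf Ef'(\eta_t-c_*)=0$. Since $f'(\pm\infty)=\pm1$, $\gamma_n\le1/3$ and $\mathsf E\varepsilon_t^2\le L$, we have $|c_*|\le C$.

Let $\theta_*=(c_*,\beta^T)^T$, $\bar\zeta_t=(\zeta_{t-1},\dots,\zeta_{t-p})^T$ and $\bar V_t=(V_{t-1},\dots,V_{t-p})^T$. Then
$$\nabla Q(\theta_*)=-\mathsf A_2|Z_t|^{-3}Z_t\,f'(\eta_t-c_*-\beta^T\bar\zeta_t).$$
The variable $\eta_t$ is independent of $Z_t$, and $|\bar\zeta_t|\le|Z_t|+|\bar V_t|$. Therefore
$$|\mathsf E\nabla Q(\theta_*)|\le|\beta|\,\mathsf E|Z_t|^{-2}|\bar\zeta_t|\le|\beta|\,\mathsf E(1+|\bar V_t|)I(\bar\zeta_t\ne0)\le C\kappa|\beta|.$$

Next we show that $\mathsf E\nabla^2Q(\theta_*)\ge c_1I$. With probability at least $(2/3)^{p+1}$ there are no outliers at times $t-p,\dots,t$. Independently of this, $(V_t,\bar V_t)$ lies in a fixed ball with probability at least $1/2$. Its density is at most $L^{(p+1)/2}$, because $g\le\sqrt L$.

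For a unit vector $(\theta_0,\theta')$ and $h<1/2$, the part of the ball where $|\theta_0+\theta'^T\bar V_t|\le h$ has volume at most $Ch$. For a small constant $h$, the rest of the ball thus has probability at least $1/4$. On the ball, in the absence of outliers, $|Z_t|^{-3}f''(x_t-\theta_*^TZ_t)\ge c$. This gives the bound on the Hessian.

The summands of $\nabla Q(\theta_*)$ and $\nabla^2Q(\theta_*)$ are bounded Lipschitz functions of $x_{t-p},\dots,x_t$. By Lemma 2.2, with probability at least $1-\alpha/4$,
$$|\nabla Q(\theta_*)|\le C(n^{-1/2}+\kappa|\beta|),\qquad\nabla^2Q(\theta_*)\ge c_1I/2.$$
The Hessian of $Q$ is $1$-Lipschitz in $\theta$, so it is at least $c_1I/4$ for $|\theta-\theta_*|\le c_1/4$. For small $\kappa_0$ and large $n$ we have $|\nabla Q(\theta_*)|<c_1^2/16$. By convexity, every minimizer then lies within $4|\nabla Q(\theta_*)|/c_1$ of $\theta_*$. ∎

We turn to (2.4), with $b$ fixed. Suppose first that $B\sqrt n\le1$. Then
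$$|\mathsf ET_{\sqrt M}(x_t)-\mathsf EV_t|\le \mathsf EV_t^2/\sqrt M+2\Gamma\kappa\sqrt M\le C\sqrt\kappa,\qquad \mathsf ET_{\sqrt M}(x_t)^2\le C,$$
and Lemma 2.2 gives (2.4).

Now let $B\sqrt n>1$, so that $1\le K\le\kappa^{-1/2}\le M$. From the definitions,
$$0\le w(x)\le I(|x|>K),\qquad w(x)|x|\le|T_M(x)|,\qquad|D(x,z)|\le2\lambda|T_M(x)|.\tag{2.5}$$
Also $|w'(x)|\le1/|x|$ almost everywhere, so $D$ is $3\lambda$-Lipschitz in $x$.

By (1.1) and (1.2), $d_t$ equals a constant plus $\zeta_t+e_t+h_t$, where
$$e_t=\frac1{b_q}\Big(\sum_{j\ne q}b_j\zeta_{t+q-j}-\zeta_{t+q}-\varepsilon_{t+q}\Big),\qquad h_t=\frac1{b_q}\sum_{j=1}^p(b_j-\beta_j)u_{t+q-j}.$$
Since $q\ge1$, the variables $V_t,\zeta_t,e_t$ are independent. For $t$ in the third block and $s$ in the fourth, put
$$D^0_{ts}=D(x_t,\ \zeta_t-\zeta_s+e_t-e_s),\qquad F_{ts}=\chi(x_s)\,[D^0_{ts}-(\mu-m)].$$

**Lemma 2.4.** *We have*
$$|\mathsf EF_{ts}|\le C\kappa K,\qquad\mathsf EF_{ts}^2\le C\lambda^2,\qquad\mathsf E|D(x_t,d_t-d_s)-D^0_{ts}|\le\frac{C|b-\beta|}{KB}.$$

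**Proof.** Omit the index $t$, mark the index $s$ by a prime, and put $S=e_t-e_s$. Then $S$ is symmetric. Let $\Omega_0$ be the event that all $2p$ outlier terms in $S$ vanish. The variables $V,\zeta,V',\zeta'$ and the pair $(S,I(\Omega_0))$ are mutually independent, and
$$\mathsf P(\Omega_0^c)\le C\kappa,\qquad\mathsf ES^2I(\Omega_0)\le2L/B^2.\tag{2.6}$$

*The mean.* By the symmetry of $S$,
$$H_c(z):=\mathsf ET_c(z+S)=\int_0^z\mathsf P(|a+S|<c)\,da.$$
In particular, $H_c$ is $1$-Lipschitz and $H_c(0)=0$. Integrating over $S$ turns $D^0_{ts}$ into $T_M(x)-w(x)H_{\lambda|x|}(\zeta-\zeta')$. Deleting $\zeta'$ from this expression changes $\mathsf EF_{ts}$ by at most
$$\mathsf E\chi(x')|\zeta'|\le\mathsf E(1+|V'|)I(\zeta'\ne0)\le C\kappa.$$
What remains is $\bar D=T_M(x)-w(x)H_{\lambda|x|}(\zeta)$, which is independent of $x'$. So it suffices to show that $\mathsf E|\bar D-V|\le C\kappa K$.

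If $\zeta=0$, then $\bar D=T_M(V)$, and $\mathsf E|T_M(V)-V|\le\mathsf EV^2/M\le C\kappa$.

If $\zeta\ne0$, use $\zeta=x-V$ to write
$$\bar D=T_K(x)+w(x)\big[x-H_{\lambda|x|}(x)\big]+w(x)\big[H_{\lambda|x|}(x)-H_{\lambda|x|}(x-V)\big].$$
The first and third terms are bounded by $K$ and $|V|$. By (2.5), (2.6) and $\lambda-1=1/(KB)$, the second is bounded by
$$w(x)|x|\,\mathsf P\big(|S|\ge(\lambda-1)|x|\ \big|\ x\big)\le w(x)|x|\Big(C\kappa+\frac{2LK^2}{x^2}\Big)\le C\kappa M+2LK\le C'K.$$
Thus $|\bar D-V|\le CK+2|V|$ on $\{\zeta\neq0\}$. This event is independent of $V$ and has probability at most $\Gamma\kappa$. The first bound follows.

*The second moment.* On $\{\zeta=0\}$, (2.5) gives $|D^0_{ts}|\le2\lambda|V|$. On $\{\zeta\ne0,\ \zeta'=0\}\cap\Omega_0$ we use $T_{\lambda|x|}(x)=x$ to get
$$|D^0_{ts}|=\big|T_K(x)+w(x)[T_{\lambda|x|}(x)-T_{\lambda|x|}(x-V+S)]\big|\le K+|V|+|S|.$$
This event contributes at most $C\kappa(K^2+B^{-2})$ to $\mathsf E(D^0_{ts})^2$. As $\kappa\le K^{-2}$, that is at most $C\lambda^2$. The remaining event has probability at most $C\kappa^2$, and on it $|D^0_{ts}|\le2\lambda/\kappa$. The second bound follows.

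*The error in $b$.* The difference in the third bound is at most $I(|x|>K)\,|h_t-h_s|$. We have $\mathsf P(|x|>K)\le\Gamma\kappa+C/K^2\le C'/K^2$ and $\|h_t\|_2\le C|b-\beta|/B$. The Cauchy–Schwarz inequality gives the result. ∎

**Lemma 2.5.** *For $B\sqrt n>1$, the bound (2.4) holds with probability at least $1-\alpha/4$.*

**Proof.** Let $\bar F_s$ be the conditional expectation of $F_{ts}$ given the fourth copy of the model. Apply Lemma 2.2 conditionally, with $\Lambda=3\lambda$, and then take expectations using Lemma 2.4. For each $s$ this gives
$$\mathsf E(\mathsf A_3F_{ts}-\bar F_s)^2\le C\lambda^2/n.$$

Further, $\bar F_s=\chi(x_s)\varphi(\zeta_s+e_s)$ for a nonrandom function $\varphi$. By (2.5) and $\mathsf E|T_M(x_t)|\le\mathsf E|V_t|+\Gamma$, we have $|\varphi|\le C\lambda$. Since $\chi$ is bounded and Lipschitz, Lemma 2.2 gives $\operatorname{Var}\mathsf A_4\bar F_s\le C\lambda^2/n$. Combining these bounds with Lemma 2.4, we obtain
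$$\mathsf E\big|\mathsf A_3\mathsf A_4\chi(x_s)[D(x_t,d_t-d_s)-(\mu-m)]\big|\le C\Big(\kappa K+\frac\lambda{\sqrt n}+\frac{|b-\beta|}{KB}\Big).$$

The denominator $\mathsf A_4\chi(x_s)$ of $W$ has mean at least $\frac23(1+\mathsf E|V_s|)^{-1}$ and variance at most $C/n$. The inequalities of Markov and Chebyshev now give (2.4). ∎

This completes the proof of Theorem 1.1.

## 3. Proof of Theorem 1.2

Constants now depend only on $L$ and $\mathcal B$.

For the upper bound, take $k=\lceil8\ell\rceil$ blocks of length $N=\lfloor n/(2k)\rfloor$, separated by gaps of length $N$. Compute the estimator of Theorem 1.1 on each block, and take the median of the results. If the constant in $\ell\le c\sqrt n$ is small, then $N\ge n_0$, where $n_0$ corresponds to $\alpha=1/10$ and $\Gamma=1$. Moreover, the distance in Lemma 2.1 is then at most $e^{-\ell}/2$.

For independent blocks, Hoeffding's inequality shows that the median has error above $Cr(N,\kappa,\beta)$ with probability at most $e^{-0.32k}\le e^{-\ell}/2$. Since $N$ has order $n/\ell$, the upper bound follows.

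For the lower bound we use the Bretagnolle–Huber inequality [15, Lemma 2.6]:
$$P_1(A)+P_2(A^c)\ge\tfrac12e^{-\mathrm{KL}(P_2\|P_1)}.$$
Suppose that two models in $\mathcal P(\beta,\kappa)$ have means $\mu_1,\mu_2$, and that their sample laws satisfy $\mathrm{KL}\le\ell/3$. Since $e^{-\ell/3}/4>e^{-\ell}$, it follows that $R_n\ge|\mu_1-\mu_2|/2$. We give one such pair for each term of $r$.

The condition on the characteristic roots implies $0<\delta(\beta)\le1+\sum_j|\beta_j|\le2^p$. The resulting lower bound on the spectral density shows that, for standard normal innovations,
$$\operatorname{Cov}(u_1,\dots,u_n)\ge4^{-p}I.\tag{3.1}$$
Two such Gaussian models without outliers thus have $\mathrm{KL}\le4^pn(\mu_1-\mu_2)^2/2$. Hence $R_n\ge c\sqrt{\ell/n}$. The next two lemmas supply the other terms.

**Lemma 3.1.** *There are two models in $\mathcal P(\beta,\kappa)$ that give the same law of the sample and whose means differ by $c\kappa$.*

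**Proof.** Take $g(x)=\frac3{2\pi}(\sin x/x)^4$. It satisfies Condition (L), and its characteristic function $\phi$ vanishes outside $[-4,4]$. The characteristic function of $(u_1,\dots,u_n)$ at $(s_1,\dots,s_n)$ is $\prod_k\phi(\tau_k)$, where $\tau_k=\sum_ts_t\psi_{t-k}$ and $\psi_j=0$ for $j<0$. Since $s_t=\tau_t-\sum_j\beta_j\tau_{t+j}$, this product vanishes unless $\max_t|s_t|\le A:=2^{p+2}$.

Let $\omega$ be the standard Cauchy density, and let $\Lambda_2=(1-\kappa)\delta_0+\kappa\,\omega\,dx$. Choose a real Schwartz function $k_0$ whose Fourier transform equals $1$ on $[-A,A]$. For $0<h\le1$ put
$$k_h=[k_0(\cdot-h)-k_0]*\Lambda_2.$$
We have $|k_0(\cdot-h)-k_0|\le Ch\omega$ and $\omega*\omega\le2\omega$. Hence $|k_h|\le2Ch\omega$, and also $\int k_h=0$.

For $h=c\kappa$ with $c$ small, $\Lambda_1=\Lambda_2+k_h\,dx$ is therefore a probability law with mass $1-\kappa$ at zero. On $[-A,A]$ the characteristic functions satisfy $\hat\Lambda_1(s)=e^{ihs}\hat\Lambda_2(s)$. So the models $(\mu=0,\ \zeta_t\sim\Lambda_1)$ and $(\mu=h,\ \zeta_t\sim\Lambda_2)$ give the sample the same characteristic function. ∎

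**Lemma 3.2.** *With $n_*=n/\ell$, we have $R_n\ge c\,\big(\kappa/(1+|\beta|\sqrt{n_*})\big)^{1/2}$.*

**Proof.** Put $B_1=\sum_j|\beta_j|$ and, for a small constant $c_0\le1$,
$$K^2=\frac{c_0}{\kappa(1+B_1\sqrt{n_*})},\qquad h=B_1K,\qquad\vartheta=\kappa K^2\le1.$$
It suffices to show that $R_n\ge c\kappa K$. If $K<1$, this follows from Lemma 3.1. If $h>1$, then $\kappa K\le c_0/(h\sqrt{n_*})\le n_*^{-1/2}$, and it follows from the Gaussian pair. So assume that $K\ge1$ and $h\le1$.

Take independent standard normal variables $\eta_t$ and Poisson variables $X_t$ with mean $K^{-2}$. Given these, let the $Y_t$ be independent and binomial with parameters $(X_t,\vartheta)$. Then $Y_t$ is Poisson with mean $\kappa$ and is independent of $X_t-Y_t$. Consider the models
$$\text{I:}\ \ \nu+\varepsilon_t=\eta_t+KX_t,\ \ \zeta_t=0;\qquad\text{II:}\ \ \nu+\varepsilon_t=\eta_t+K(X_t-Y_t),\ \ \zeta_t=KY_t.$$
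In both, the innovations have variance at most $2$ and $|g'|\le1$. So both belong to $\mathcal P(\beta,\kappa)$. Their means differ by $\kappa K/\delta(\beta)\ge2^{-p}\kappa K$.

Let $(\mathsf Bx)_t=\sum_j\beta_jx_{t-j}$, and let $\Psi=(I-\mathsf B)^{-1}$ be the filter (2.1). The observations are coordinates $1,\dots,n$ of
$$\Psi(KX+\eta)\ \text{ in model I},\qquad\Psi(KX+\eta-K\mathsf BY)\ \text{ in model II}.$$
Revealing $X$ can only increase the divergence of II from I. We therefore condition on $X$ and subtract $K\Psi X$.

Write $\eta=(\eta'+\eta'')/\sqrt2$ with independent standard normal sequences. Let $Y^+$ and $Y^-$ be the parts of $Y$ supported on $(-n,n]$ and on $(-\infty,-n]$. In model II we are left with the sum of the conditionally independent vectors
$$\Psi(\eta'/\sqrt2-K\mathsf BY^+),\qquad\Psi(\eta''/\sqrt2-K\mathsf BY^-),\tag{3.2}$$
restricted to $[1,n]$. Model I corresponds to $Y=0$. The divergence is at most the sum of the divergences for these two vectors. By convexity, (3.1) and (2.1), the second divergence has expectation at most
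$$C\sum_{t=1}^n\mathsf E(K\Psi\mathsf BY^-)_t^2\le C'\rho^{2n}.$$

For the first vector in (3.2), the two models differ only in the coordinates $-n<t\le n$ of the argument of $\Psi$. On these coordinates $\mathsf B$ is a matrix of norm at most $B_1$. If $B_1=0$, there is no difference at all. Otherwise the argument can be generated from the vector $(\eta_t+\sqrt2hY_t)_{-n<t\le n}$: multiply it by $-\mathsf B/(\sqrt2B_1)$, and add an independent centered Gaussian vector with covariance $(I-\mathsf B\mathsf B^T/B_1^2)/2$.

By data processing, the expected divergence for the first vector is thus at most $2n\,\mathsf E\mathcal K(X_1)$. Here $\mathcal K(k)$ is the divergence of $N(0,1)+\sqrt2h\operatorname{Bin}(k,\vartheta)$ from $N(0,1)$.

Clearly $\mathcal K(0)=0$. For $k\ge1$, the first of these laws is that of a sum of $k$ independent terms $N(0,1/k)+\sqrt2h\operatorname{Bin}(1,\vartheta)$. Each term has $\chi^2$-divergence $\vartheta^2(e^{2h^2k}-1)$ from $N(0,1/k)$. Hence
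$$\mathcal K(k)\le k\vartheta^2(e^{2h^2k}-1)\le2\vartheta^2h^2k^2e^{2k}.$$
Since $\mathsf P(X_1=k)\le K^{-2}/k!$ for $k\geq 1$, the total divergence is at most
$$Cn\vartheta^2h^2K^{-2}+C\rho^{2n}=Cn\kappa^2K^4B_1^2+C\rho^{2n}\le Cc_0^2\ell+C\rho^{2n}.$$
This is at most $\ell/3$ if $c_0$ is small and $n$ is large. The latter is ensured by $3\le\ell\le c\sqrt n$. ∎

The three lower bounds together prove Theorem 1.2.

## 4. Proof of Theorem 1.3

Choose $4\le n_1<n_2<\dots$ so that
$$\Delta_k:=2^{-k}n_k^{-1/4}\ge k\,a_{n_k}.$$
Let $\eta,X_1,X_2,\dots$ be independent, with $\eta$ standard normal. Let $X_k$ equal $n_k^{1/4}$ with probability $\pi_k=2^{-k}n_k^{-1/2}$, and zero otherwise. Then $\mathsf EX_k=\Delta_k$ and $\mathsf EX_k^2=2^{-k}$.

For $\sigma\in\{0,1\}^{\mathbb N}$, let the $v_t$ be independent copies of $\eta+\sum_k\sigma_kX_k$. Their mean is $\mu_\sigma=\sum_k\sigma_k\Delta_k\in[0,1]$, and Condition (L) holds. Let $\Pi_\sigma$ put mass $2^{-k}$ at the point $(1-\sigma_k)n_k^{1/4}$, for each $k\ge1$.

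Fix $k$ and all $\sigma_j$ with $j\ne k$, and take $n=n_k$. For either value of $\sigma_k$, an observation has the form
$$\Big(\eta+\sum_{j\ne k}\sigma_jX_j\Big)+X+\zeta^*.$$
Here $X$ has the law of $X_k$, and $\zeta^*$ is the contribution of the atoms of $\Pi_\sigma$ other than the $k$-th. The pair $(X,\zeta^*)$ is independent of the bracket, and its marginal laws do not depend on $\sigma_k$.

If $\sigma_k=1$, then $X$ is part of $v_t$ and is independent of $\zeta^*$. If $\sigma_k=0$, then $X$ is part of the outlier and $X\zeta^*=0$. The two joint laws are at total variation distance
$$2\pi_k\mathsf P(\zeta^*\ne0)\le2^{1-k}/n_k.$$
So the laws of the two samples are within $2^{1-k}$, while for $k\ge3$ the means differ by $\Delta_k>2a_{n_k}$. The two error probabilities therefore sum to at least $1-2^{1-k}$.

Now let the $\sigma_j$ be independent fair bits. For $k\ge3$,
$$\mathsf E_\sigma\,\mathsf P_\sigma(|\tilde\mu_{n_k}-\mu_\sigma|>a_{n_k})\ge1/2-2^{-k}.$$
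By Fatou's lemma, the upper limit of these probabilities has expectation at least $1/2$. Hence it is at least $1/2$ for some fixed $\sigma$. This proves the first assertion.

Finally, $G(0)=\mathsf P(v_1\le\mu_\sigma)$. On $[0,1]$ the density of $v_1$ is at least $(1-\sum_j\pi_j)(2\pi e)^{-1/2}>1/9$. Changing $\sigma_k$ from $0$ to $1$ therefore increases $G(0)$ by at least $\Delta_k/9-\pi_k$. Since $\pi_k=o(\Delta_k)$, this exceeds $2a_{n_k}$ for large $k$, and the same argument applies to $G(0)$. ∎

## References

1. Boldin M. V. On stochastic expansions of empirical distribution function of residuals in autoregression schemes. arXiv:2108.05903, 2021.
2. Boldin M. V. On the symmetrized chi-square tests in autoregression with outliers in data. *Teor. Veroyatn. Primen.* 68 (2023), 691–704. See also arXiv:2003.07878.
3. Boldin M. V., Petriev M. N. On the empirical distribution function of residuals in autoregression with outliers and Pearson's chi-square type tests. *Math. Methods Statist.* 27 (2018), no. 4.
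4. Cai T. T., Jin J. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38 (2010), 100–145.
5. Chang I., Tiao G. C., Chen C. Estimation of time series parameters in the presence of outliers. *Technometrics* 30 (1988), 193–204.
6. Denby L., Martin R. D. Robust estimation of the first-order autoregressive parameter. *J. Amer. Statist. Assoc.* 74 (1979), 140–146.
7. Fox A. J. Outliers in time series. *J. Roy. Statist. Soc. B* 34 (1972), 350–363.
8. Györfi L., Kohler M., Krzyżak A., Walk H. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.
9. Kotekal S., Gao C. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.
10. Kotlarski I. On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20 (1967), 69–76.
11. Lovas A., Tukora M. Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974, 2026.
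12. Lugosi G., Mendelson S. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49 (2021), 393–410.
13. Martin R. D., Yohai V. J. Influence functionals for time series. *Ann. Statist.* 14 (1986), 781–818.
14. Pham T. D., Tran L. T. Some mixing properties of time series models. *Stochastic Process. Appl.* 19 (1985), 297–303.
15. Tsybakov A. B. *Introduction to Nonparametric Estimation.* Springer, 2009.
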